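# A Short Proof That Distributed and Centralized Newton Iterates Coincide under Coupling Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Khamisov, Khamisov, Ganchev and Semenkin use a graph Laplacian to put a separable non-convex problem with coupling equality and inequality constraints into distributed form. Their main theorem asserts that Newton's method converges in the same way for both forms. We give a short proof that the two methods generate the same decision variables and multipliers. The assumptions are a connected graph, twice differentiable data, matched starting points, exact linear solves, and the rebalancing of inactive inequalities that belongs to the distributed method. Convexity, constraint qualifications and nonsingularity are not needed. Two details of the published version require correction: the scaling of the starting multipliers, and the point at which inactivity is tested. Examples with two agents show that the assertion is false without these corrections.

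**Keywords:** distributed optimization; non-convex optimization; coupling constraints; Newton's method

**MSC:** 68W15; 90C30; 90C53

## 1. Introduction

Networks of generators, vehicles or computers often have to share limited resources. Each participant knows its own cost and consumption, while the constraints concern the total consumption. Auxiliary variables exchanged between neighbors can make such constraints local. It is then natural to ask whether this change slows down the optimization method. For Newton's method, Theorem 1 of [1] asserts that it does not. This paper gives a simpler proof.

### 1.1. Related Work

Reformulations based on the range of a Laplacian are well established. Anderson, Chang and Martínez [2] use one to construct approximate Newton directions for resource allocation. Liu et al. [3] decouple affine equalities and inequalities in a similar way, and Ren et al. [4] treat nonlinear coupling equalities.

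The closest work is [1], which contains the only earlier argument for the theorem that we know. It interprets the two Newton systems as stationarity conditions of two quadratic programs. It then compares their objectives and active sets, applies an equivalence lemma to the programs, and treats the new multipliers and auxiliary variables separately.

The reformulation, the switching rule and the rebalancing problem used below come from [1]. Writing a Newton step in terms of the new iterate is standard in the literature on active set methods [5,6]. Our Corollary 2 uses the piecewise smooth argument of Kojima and Shindo [7].

### 1.2. Contribution

We compare the two linear systems directly. When they are written in the new iterates, the kernel of the Laplacian makes the local multipliers equal, and its range turns the local constraints into their sum. This has three benefits.

1. The quadratic programs, the equivalence lemma and the separate treatment of the multipliers disappear. The only auxiliary fact is (3) below, whose proof takes two lines.
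2. The argument identifies all solutions of the two systems, so it also covers steps that are not unique or do not exist.
3. Equalities and inequalities are handled together.

Read literally, the published assertion is false. We prove it with the following two corrections, and Section 4 shows that neither can be omitted.

- **Starting multipliers.** In [1], each local multiplier starts at $1/N$ times the centralized one, where $N$ is the number of agents. This is right if the centralized constraints are averages (Remark 1). For sums, as in Equation (34) of [1], the factor must be $1$.
- **Inactive constraints.** Step 7 of Algorithm 2 in [1] rebalances the inactive inequalities. The proof there takes these to be the ones inactive before the Newton step. Those that become inactive during the step must be included.

As in Theorem 1 of [1], the linear systems are solved exactly. We make no claim about inner solvers or communication costs.

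### 1.3. Paper Organization

Section 2 states the problem and its distributed form. Section 3 describes the two Newton methods, proves the theorem and derives convergence rates. Section 4 contains the counterexamples.

### 1.4. Notations

The vector of $N$ ones is $\mathbf 1$, and $Jc$ is the Jacobian of a map $c$. For $\eta\in\mathbb R^m$, we write $\eta\otimes\mathbf 1=(\eta_1\mathbf 1,\dots,\eta_m\mathbf 1)$. The superscript $i$ refers to an agent, the superscript $(k)$ to an iteration, and a prime to the result of a Newton step. Norms are Euclidean.

## 2. Problem Statement

The agents are the $N$ vertices of a connected undirected graph with Laplacian $L$. Agent $i$ owns a block $x^i$ of the vector $x\in\mathbb R^n$. The problem is

$$
\min_x\ F(x)=\sum_{i=1}^N f^i(x^i)\quad\text{subject to}\quad C_j(x)=0\ \ (j\in\mathcal E),\qquad C_j(x)\le 0\ \ (j\in\mathcal I). \tag{1}
$$

Here $\mathcal E$ and $\mathcal I$ partition $\{1,\dots,m\}$, and

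$$
C_j(x)=\mathbf 1^\top c_j(x),\qquad c_j(x)=\big(c_j^1(x^1),\dots,c_j^N(x^N)\big)^\top .
$$

All functions $f^i$ and $c_j^i$ are twice differentiable.

The distributed form has an auxiliary vector $w_j\in\mathbb R^N$ for each constraint. With the residuals $r_j=c_j(x)+Lw_j$, it reads

$$
\min_{x,w}\ F(x)\quad\text{subject to}\quad r_j=0\ \ (j\in\mathcal E),\qquad r_j\le 0\ \ (j\in\mathcal I). \tag{2}
$$

Thus constraint $j$ is replaced by $N$ *copies*, the $i$-th of which involves only agent $i$ and its neighbors. In [1], the vectors $w_j$ are called $y$ for equalities and $z$ for inequalities.

The matrix $L$ enters only through its symmetry and the relations

$$
\ker L=\operatorname{span}\{\mathbf 1\},\qquad \operatorname{im}L=\{v:\ \mathbf 1^\top v=0\}. \tag{3}
$$

The first holds because $L\mathbf 1=0$, the form $v^\top Lv$ is the sum of $(v^i-v^s)^2$ over the edges $\{i,s\}$, and the graph is connected. The second follows from the first by symmetry.

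## 3. Newton's Method

The Lagrange functions of (2) and (1) are

$$
V(x,w,\nu)=F(x)+\sum_j\nu_j^\top r_j,\qquad \bar V(x,\eta)=F(x)+\sum_j\eta_jC_j(x),
$$

where $\nu_j\in\mathbb R^N$ and $\eta_j\in\mathbb R$. Since $\mathbf 1^\top r_j=C_j(x)$, we have the identity

$$
V(x,w,\eta\otimes\mathbf 1)=\bar V(x,\eta). \tag{4}
$$

Following [1], an inequality with multiplier $a$ and value $b$ is called *active* if

$$
a>0\quad\text{or}\quad b\ge 0, \tag{5}
$$

and *inactive* otherwise. Its complementarity condition is replaced by the equation $b=0$ in the first case and by $a=0$ in the second. The test is applied to $(\eta_j,C_j(x))$ in (1), and to $(\nu_j^i,r_j^i)$ for each copy in (2). Equalities and their copies are always active.

A Newton step linearizes the selected equations together with the stationarity conditions. For (2), these conditions are $\nabla_xV=0$ and $\nabla_{w_j}V=L\nu_j=0$. All the equations are affine in $(w,\nu)$, so the step from $(x,w,\nu)$ to $(x+d,w',\nu')$ is given by

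$$
\nabla_xV(x,w,\nu')+\nabla^2_{xx}V(x,w,\nu)\,d=0, \tag{6a}
$$

$$
\big(c_j(x)+Jc_j(x)d+Lw_j'\big)^i=0\quad\text{for each active copy }(i,j), \tag{6b}
$$

$$
(\nu_j')^i=0\quad\text{for each inactive copy }(i,j), \tag{6c}
$$

$$
L\nu_j'=0\quad\text{for all }j. \tag{6d}
$$

Likewise, the centralized step from $(x,\eta)$ to $(x+d,\eta')$ is given by

$$
\nabla_x\bar V(x,\eta')+\nabla^2_{xx}\bar V(x,\eta)\,d=0, \tag{7a}
$$

$$
\mathbf 1^\top\big(c_j(x)+Jc_j(x)d\big)=0\quad\text{for each active }j, \tag{7b}
$$

$$
\eta_j'=0\quad\text{for each inactive }j. \tag{7c}
$$

These are systems (31) and (36) of [1], with the Newton matrices taken as the derivatives of the selected equations. (The last block rows of the printed matrices contain misprints.)

It remains to describe rebalancing. We call constraint $j$ *balanced* if $w_j$ solves

$$
\min_{w_j}\ \tfrac12\|c_j(x)+Lw_j\|^2 , \tag{8}
$$

which is problem (37) of [1]. Its normal equation is $Lr_j=0$. By (3), the entries of $r_j$ are then equal, so

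$$
r_j=\frac{C_j(x)}{N}\,\mathbf 1. \tag{9}
$$

One iteration of the *distributed method* takes any solution of (6). It then replaces $w_j'$ by a solution of (8) at $x+d$, for every inequality $j$ that has an inactive copy before or after the step. One iteration of the *centralized method* takes any solution of (7). We denote the centralized iterates by $(\bar x^{(k)},\eta^{(k)})$.

**Theorem 1.** *In the setting of Section 2, suppose that*

1. $x^{(0)}=\bar x^{(0)}$;
2. $\nu_j^{(0)}=\eta_j^{(0)}\mathbf 1$ *for* $j\in\mathcal E$;
3. $\nu_j^{(0)}=\eta_j^{(0)}\mathbf 1$ *for* $j\in\mathcal I$;
4. *every inequality is balanced at the starting point.*

*Then the sequences $(x^{(k)},\nu^{(k)})$ that the distributed method can generate are exactly the sequences $(\bar x^{(k)},\eta^{(k)}\otimes\mathbf 1)$ obtained from the centralized method. In particular, if the centralized steps are unique, then $x^{(k)}=\bar x^{(k)}$ and $\nu^{(k)}=\eta^{(k)}\otimes\mathbf 1$ for all $k$.*

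**Proof.** By induction, it suffices to compare one iteration from points $(x,w,\eta\otimes\mathbf 1)$ and $(x,\eta)$.

First, every copy of an inequality $j$ has the same status as $j$ has in (1). Indeed, by condition 4 or by the last rebalancing, either $j$ is balanced or all its copies are active. In the first case, (9) shows that test (5) sees the same signs in both problems. In the second case, $\eta_j>0$ or $C_j(x)=\mathbf 1^\top r_j\ge0$, so $j$ is active in (1).

Now compare the systems. By (3), Equation (6d) says that $\nu'=\eta'\otimes\mathbf 1$ for some $\eta'$. With this substitution, (6a) becomes (7a) by (4), and (6c) becomes (7c). For an active $j$, the unknown $w_j'$ occurs only in the $N$ equations (6b). By (3), these can be solved for $w_j'$ if and only if (7b) holds.

Hence $(d,\nu')$ extends to a solution of (6) if and only if $\nu'=\eta'\otimes\mathbf 1$ and $(d,\eta')$ solves (7). Rebalancing changes neither $d$ nor $\nu'$. $\square$

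**Remark 1.** Dividing the constraints of (1) by $N$ and multiplying $\eta$ by $N$ preserves $\bar V$, test (5) and the steps $d$. Therefore, if the centralized method uses the averages $C_j/N$, Theorem 1 holds with $\nu_j^{(k)}=\eta_j^{(k)}\mathbf 1/N$. Conditions 1–4 are then those printed in [1].

**Remark 2.** Additional rebalancing does not affect the proof, so the agents may simply rebalance every inequality at every iteration. The proof also applies to the complementarity function $\max\{b,-a\}$, whose test is $a+b\ge0$. In that case the centralized test must be applied to $(\eta_j,C_j/N)$.

The convergence rate extends to the auxiliary variables. Adding a multiple of $\mathbf 1$ to $w_j$ changes nothing, so we normalize $\mathbf 1^\top w_j=0$. Let $L^\dagger$ be the pseudoinverse of $L$.

**Corollary 1.** *Under the conditions of Theorem 1, let the centralized sequence converge to $(x^*,\eta^*)$, with errors $e_k$. Put $w_j^*=-L^\dagger c_j(x^*)$, and let $E_k$ be the distance from the corresponding iterate $(x^{(k)},w^{(k)},\nu^{(k)})$ to $(x^*,w^*,\eta^*\otimes\mathbf 1)$. Then, for some $K$ and all large $k$,*

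$$
e_k\le E_k\le K\,(e_k+e_{k-1}^2).
$$

*In particular, superlinear or quadratic convergence of the centralized method passes to the distributed method.*

**Proof.** Theorem 1 accounts for $x$ and $\nu$. By (8) or (6b), the vector $w_j^{(k)}$ equals

$$
-L^\dagger c_j(x^{(k)})\quad\text{or}\quad -L^\dagger\big(c_j(x^{(k-1)})+Jc_j(x^{(k-1)})(x^{(k)}-x^{(k-1)})\big).
$$

By Taylor's formula at $x^*$, both differ from $w_j^*$ by $O(e_k+e_{k-1}^2)$. $\square$

**Corollary 2.** *Let $(x^*,\eta^*)$ be a Karush–Kuhn–Tucker point of (1). Put $A_0=\{j:C_j(x^*)=0\}$ and $A_+=\mathcal E\cup\{j\in\mathcal I:\eta_j^*>0\}$. Assume that*

- *the second derivatives of the data are Lipschitz continuous near $x^*$;*
- *the gradients $\nabla C_j(x^*)$, $j\in A_0$, are linearly independent;*
- *$\nabla_{xx}^2\bar V(x^*,\eta^*)$ is positive definite on $\{d:\nabla C_j(x^*)^\top d=0,\ j\in A_+\}$.*

*Suppose that conditions 1–4 hold, that $(\bar x^{(0)},\eta^{(0)})$ is sufficiently close to $(x^*,\eta^*)$, and that $\eta_j^{(0)}\le0$ for $j\notin A_0$. Then the distributed method is well defined and converges quadratically.*

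**Proof.** Near $(x^*,\eta^*)$, and under the sign condition, test (5) selects an active set $A$ with $A_+\subseteq A\subseteq A_0$. Then (7) is the ordinary Newton step for

$$
\nabla_x\bar V=0,\qquad C_j=0\ \ (j\in A),\qquad \eta_j=0\ \ (j\notin A).
$$

This system has the root $(x^*,\eta^*)$, and its Jacobian there is nonsingular. Indeed, a kernel vector $(d,\delta)$ satisfies $\nabla C_j^\top d=0$ on $A$ and $\delta_j=0$ off $A$, and hence $d^\top\nabla_{xx}^2\bar V\,d=0$. Positive definiteness gives $d=0$, and linear independence gives $\delta=0$.

Near a root at which a Lipschitz Jacobian is nonsingular, the Newton step is unique and its error is at most a constant times the square of the previous error [6]. There are finitely many sets $A$, so one constant and one neighborhood serve for all of them. Equation (7c) preserves the sign condition. Thus the centralized method converges quadratically, and Corollary 1 applies. $\square$

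The sign condition is absent from Corollary 2 of [1], although the choice of zero starting multipliers in its Algorithm 2 satisfies it. With test (5), it cannot be dropped. For $\min x^2/2$ subject to $x-1\le0$, any start $(0,\eta)$ with $\eta>0$ moves to $(1,-1)$ and stays there.

## 4. Examples

In both examples, two agents are joined by an edge, $x=(p,q)$, and there is one constraint, whose index we omit.

**Example 1** (the factor $1/N$)**.** Consider an equality constraint with

$$
f^1=-p,\qquad f^2=-q-\tfrac12q^2,\qquad c=(p,\ q^2)^\top .
$$

Starting from $x=(0,0)$ and $\eta=1$, the centralized method moves to $(0,1)$ and then to the minimizer $(-1,1)$, keeping $\eta=1$.

The distributed starting multiplier prescribed in [1] is $\nu=(\tfrac12,\tfrac12)^\top$. At this start, $\partial^2V/\partial q^2=0$, and the second row of (6a) reads $-1=0$. The distributed step does not exist.

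**Example 2** (testing inactivity only before the step)**.** Consider an inequality constraint with

$$
f^1=\tfrac12(p-1)^2,\qquad f^2=\tfrac12(q+1)^2,\qquad c=(p+2p^2,\ q-q^2)^\top .
$$

Start with all variables and multipliers equal to zero. Conditions 1–4 hold with either scaling, and both copies are active. Both methods move to $x=(1,-1)$ with zero multipliers, and $Lw'=(-1,1)^\top$. The new residual is

$$
r=(3,-2)^\top+(-1,1)^\top=(2,-1)^\top .
$$

So a constraint that was active during the step need not be balanced after it, contrary to the last part of the proof in [1].

Suppose that it is not rebalanced. The second copy is now inactive, so (6c) and (6d) force the next multipliers to vanish. Then (6a) gives $d=0$. The stopping test of [1], which checks the length of the step, accepts the infeasible point $(1,-1)$, where $C=1$. The centralized method instead treats the constraint as active and takes the step $d=-\tfrac1{34}(5,3)$.

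This failure requires non-convexity. After a step with all copies active, (6b) shows that $r_j$ is the vector of first-order Taylor remainders of the functions $c_j^i$. If these functions are convex, then $r_j\ge0$ and all copies stay active.

## 5. Conclusions

For a connected graph and twice differentiable data, the distributed Newton system reduces to the centralized one once the local multipliers agree and the inactive inequalities are balanced. The kernel and range of the Laplacian are all that this reduction needs. With exact solves and the two corrections described above, the methods have the same decision variables and multipliers at every iteration. Superlinear or quadratic convergence of the centralized method therefore carries over to the distributed one.
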